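# Sharp calmness exponents for linear-quadratic control problems with $L^1$-control cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the solutions of linear-quadratic control problems depend on the weight $\beta$ of an $L^1$-control cost and on an $L^2$-regularization parameter $\alpha$. If the switching function for $(\alpha,\beta)=(0,\beta^*)$ has finitely many zeros, of order at most $\kappa$, the known bound for the $L^1$-distance of the controls is of order $(\alpha+|\beta-\beta^*|)^{1/\kappa}$. We improve it to $\alpha^{1/\kappa}+|\beta-\beta^*|^{\theta(\kappa)}$ for all $\beta^*$ outside a null set, and for all $\beta^*>0$ if the cost is of tracking type. Here $\theta(\kappa)$ equals $1$ for $\kappa\le2$, $1/(\kappa-1)$ for $2\le\kappa\le3$, and $2/(\kappa+1)$ for $\kappa\ge3$. Both exponents are optimal for Lipschitz data. If the running cost has no quadratic state term, we also obtain a Lipschitz estimate without assumptions on the switching function: for almost every initial state, the solution of minimal norm is calm in $\beta$ at almost every $\beta^*$.

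**Keywords:** Optimal Control, Bang-Bang Control, $L^1$-Minimization, Calmness, Regularization, Discretization.

## 1 Introduction

A term $\beta\|u\|_{L^1}$ in the cost functional makes optimal controls sparse, and a term $\frac\alpha2\|u\|_{L^2}^2$ makes them continuous. For linear-quadratic problems, Schneider/Alt [1, Theorem 1], building on [2,3,4], proved the calmness estimate

$$\|u^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le c\,(\alpha+|\beta-\beta^*|).$$

They assume that the switching function has finitely many zeros, all of them simple. This excludes singular arcs, and also the values $\beta^*$ at which a new arc appears in the interior of an old one.

Zeros of order $\kappa$ are treated by Quincampoix/Veliov [5], Seydenschwanz [6], Alt et al. [7] and Preininger et al. [8]. For our problem their approach gives the bound $c\,(\alpha+|\beta-\beta^*|)^{1/\kappa}$, which to our knowledge is the best one available under this assumption. Wachsmuth/Wachsmuth [9] and von Daniels [10] obtain regularization estimates from measure conditions. Osmolovskii/Veliov [11] derive Lipschitz estimates from a joint quadratic growth condition on the first and second variation. Growth conditions describe stability under arbitrary linear perturbations (see Domínguez Corella/Lê [12]), and so they do not distinguish $\beta$ from $\alpha$. Genericity of the bang-bang property is studied by Domínguez Corella/Wachsmuth [13].

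In the present paper we show that solutions are more stable with respect to $\beta$ than with respect to general perturbations.

- For finitely many zeros of order at most $\kappa$, Theorem 1 replaces the exponent $1/\kappa$ of $|\beta-\beta^*|$ by the optimal exponent $\theta(\kappa)$. For $\kappa=2,3,4,5$ the values $\frac12,\frac13,\frac14,\frac15$ become $1,\frac12,\frac25,\frac13$. The additional hypothesis holds for almost all $\beta^*$, for all $\beta^*>0$ in tracking problems, and whenever $\kappa=1$. In particular, [1, Theorem 1] is included. Theorem 4 carries the estimate over to Euler discretization.
- If the running cost has no quadratic state term, Theorems 2 and 3 need no assumption on the switching function. Theorem 2 gives calmness in $\beta$ of the solution of minimal norm, for almost all initial states and almost all $\beta^*$. For tracking problems, Theorem 3 gives local Lipschitz continuity in $\beta>0$ in the mean over initial states.

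Examples show that the exponents are optimal and that the restrictions in Theorem 2 cannot be dropped.

## 2 Problem formulation

Let $I=[0,t_f]$. For $\alpha,\beta\ge0$ we consider, as in [1], the problem

$$\min f_{\alpha,\beta}(x,u)\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=a,\quad b_\ell\le u(t)\le b_u\ \text{ a.e. on } I, \tag{PQ$_{\alpha,\beta}$}$$

where $x\in W^1_\infty(I;\mathbb R^n)$, $u\in L^\infty(I;\mathbb R^m)$ and

$$f_{\alpha,\beta}(x,u)=\tfrac12x(t_f)^{\mathsf T}Qx(t_f)+q^{\mathsf T}x(t_f)+\int_I\big(\tfrac12x^{\mathsf T}Wx+w^{\mathsf T}x+r^{\mathsf T}u\big)\,\mathrm dt+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2 .$$

The functions $A,B,W,w,r$ are Lipschitz continuous, $Q$ and $W(t)$ are symmetric and positive semidefinite, and $b_\ell\le0\le b_u$. For controls we write $|u|=\sum_i|u_i|$ and $\|u\|_{L^1}=\int_I|u|\,\mathrm dt$. An optimal control $u^{\alpha,\beta}$ exists by weak compactness, and it is unique if $\alpha>0$.

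The problem is of *tracking type* if $r=0$, $q=-Qx_f$ and $w=-Wx_d$ for some $x_f\in\mathbb R^n$ and $x_d\in L^2(I;\mathbb R^n)$. The rocket car in [1] is of this type, with $W=0$.

The letter $c$ denotes positive constants that are independent of $\alpha$, $\beta$ and the variable controls.

## 3 Problem transformation and optimality conditions

Following [1,2], we associate with $u$ its *splitting* $v=(u_1^+,u_1^-,\dots,u_m^+,u_m^-)$. Then $u=Mv$, where $(Mv)_i=v_{2i-1}-v_{2i}$. Put $b_{2i-1}=b_{u,i}$, $b_{2i}=-b_{\ell,i}$, $e=(1,\dots,1)^{\mathsf T}$ and

$$\mathcal V=\{v\in L^\infty(I;\mathbb R^{2m})\mid 0\le v_i\le b_i\}.$$

With $x$ the state belonging to $Mv$, the transformed problem is

$$\min_{v\in\mathcal V}\ F_{\alpha,\beta}(v):=f_{0,0}(x,Mv)+\beta\int_Ie^{\mathsf T}v\,\mathrm dt+\tfrac\alpha2\|v\|_{L^2}^2. \tag{TQ$_{\alpha,\beta}$}$$

We have $F_{\alpha,\beta}(v)\ge f_{\alpha,\beta}(x,Mv)$, with equality for splittings. Hence the splitting $v^{\alpha,\beta}$ of any $u^{\alpha,\beta}$ solves (TQ$_{\alpha,\beta}$). Splitting preserves $L^1$-distances.

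Let $\lambda$ solve the adjoint equation $-\dot\lambda=A^{\mathsf T}\lambda+Wx+w$, $\lambda(t_f)=Qx(t_f)+q$. The gradient of $F_{\alpha,\beta}$ at $v$ is the switching function

$$\sigma=M^{\mathsf T}(B^{\mathsf T}\lambda+r)+\beta e+\alpha v .$$

By convexity, $v$ is optimal if and only if $\int_I\sigma^{\mathsf T}(v'-v)\,\mathrm dt\ge0$ for all $v'\in\mathcal V$.

Let $\Phi$ be the transition matrix of $A$. For an $\mathbb R^{2m}$-valued measure $\mu$ on $I$, and in particular for an integrable function, define

$$y_\mu(t)=\int_{[0,t]}\Phi(t,s)B(s)M\,\mathrm d\mu(s),\qquad S\mu=\big(W^{1/2}y_\mu,\ Q^{1/2}y_\mu(t_f)\big)\in H:=L^2(I;\mathbb R^n)\times\mathbb R^n .$$

Then $\langle z,S\mu\rangle=\int_I(S^*z)^{\mathsf T}\mathrm d\mu$ for $z=(z_1,z_2)\in H$, where

$$(S^*z)(s)=M^{\mathsf T}B(s)^{\mathsf T}\Big(\int_s^{t_f}\Phi(t,s)^{\mathsf T}W(t)^{1/2}z_1(t)\,\mathrm dt+\Phi(t_f,s)^{\mathsf T}Q^{1/2}z_2\Big).$$

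With $\|\mu\|$ the total variation we have $\sup|y_\mu|\le c\|\mu\|$. Therefore $S^*S\mu$ is Lipschitz continuous, and

$$\operatorname{Lip}(S^*S\mu)\le c\,\|\mu\|. \tag{1}$$

Fix $\beta^*\ge0$ and a solution $u^*=u^{0,\beta^*}$, with state $x^*$, splitting $v^*$ and switching function $\sigma^*$. We call $d$ an *admissible variation* if $v^*+d\in\mathcal V$. For such $d$ we have $\sigma_i^*d_i\ge0$ a.e., and

$$E(d):=F_{0,\beta^*}(v^*+d)-F_{0,\beta^*}(v^*)=\int_I\sum_i|\sigma_i^*||d_i|\,\mathrm dt+\tfrac12\|Sd\|^2. \tag{2}$$

For $d=v^{\alpha,\beta}-v^*$ the optimality condition reads

$$\int_I\big(\sigma^*+S^*Sd+\delta e+\zeta\big)^{\mathsf T}(d'-d)\,\mathrm dt\ge0\quad\text{for all admissible } d', \tag{3}$$

with $\delta=\beta-\beta^*$ and $\zeta=\alpha v^{\alpha,\beta}$.

## 4 Uniqueness of solutions and growth of the cost

Let $\kappa\ge1$ be real. We use two assumptions.

**(A$_\kappa$)** There are a finite set $\Sigma\subset I$ and $\bar\sigma>0$ such that $|\sigma_i^*(t)|\ge\bar\sigma\rho(t)^\kappa$ for all $i$ and $t$, where $\rho(t)=\operatorname{dist}(t,\Sigma)$.

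**(S)** There is a constant $c$ such that $\big(\int_Ie^{\mathsf T}d\,\mathrm dt\big)^2\le c\,E(d)$ for all admissible $d$.

Enlarging $\Sigma$, we assume that $0,t_f\in\Sigma$. Condition (A$_\kappa$) is the usual assumption on the order of the zeros (compare [6,8]). Assumptions (B1) and (B2) of [1] imply (A$_1$).

The first lemma is standard (compare [3,6]).

**Lemma 1.** *Let (A$_\kappa$) hold and let $0\le\gamma<\gamma'$. Then all admissible $d$ satisfy*

$$\int_I\rho^\gamma|d|\,\mathrm dt\le c\Big(\int_I\rho^{\gamma'}|d|\,\mathrm dt\Big)^{\frac{\gamma+1}{\gamma'+1}},\qquad \|d\|_{L^1}^{\kappa+1}\le c\,E(d).$$

*In particular, $u^*$ is the only solution of (PQ$_{0,\beta^*}$).*

*Proof.* Let $P=\int\rho^{\gamma'}|d|>0$. Splitting $I$ into $\{\rho\le h\}$ and $\{\rho>h\}$ gives $\int\rho^\gamma|d|\le ch^{\gamma+1}+h^{\gamma-\gamma'}P$. Choose $h^{\gamma'+1}=P$. The second estimate follows from (2) with $\gamma=0$ and $\gamma'=\kappa$. ∎

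Condition (S) is a source condition for the perturbation caused by $\beta$. It is almost always satisfied. Case (b) below rests on the mechanism that makes the Lasso fit Lipschitz continuous in its parameter (see [14]).

**Lemma 2.** *Condition (S) holds in each of the following cases.*

(a) *(A$_1$) holds.*

(b) *The problem is of tracking type and $\beta^*>0$.*

(c) *$\beta^*$ lies outside a Lebesgue null set that depends only on the data.*

(d) *$\beta^*>0$, and for all $\beta$ near $\beta^*$ there is a solution with $\|u^{0,\beta}-u^*\|_{L^1}\le c|\beta-\beta^*|$.*

*Proof.* Case (a) follows from Lemma 1.

In case (b) we have $\sigma^*=S^*z+\beta^*e$ with $z=(W^{1/2}(x^*-x_d),\,Q^{1/2}(x^*(t_f)-x_f))$. Thus

$$\beta^*\Big|\int_I e^{\mathsf T}d\,\mathrm dt\Big|\le E(d)+\|z\|\sqrt{2E(d)} .$$

This gives (S), because $E$ is bounded on the admissible variations.

For (c) and (d) it suffices to find $K>0$ such that

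$$E(d)+s\int_Ie^{\mathsf T}d\,\mathrm dt+Ks^2\ge0 \tag{4}$$

for all admissible $d$ and all $s\in\mathbb R$, since (S) is then the condition on the discriminant. As $\int e^{\mathsf T}d$ is bounded, we only need (4) for small $|s|$.

The function $\varphi(\beta)=\min_{\mathcal V}F_{0,\beta}$ is concave, so it has a second order expansion at almost every $\beta^*>0$. At such a point the inequality $\varphi(\beta^*+s)\le\varphi(\beta^*)+s\int e^{\mathsf T}v^*$ forces $\varphi'(\beta^*)=\int e^{\mathsf T}v^*$. Hence

$$E(d)+s\int_I e^{\mathsf T}d\,\mathrm dt\ \ge\ \varphi(\beta^*+s)-\varphi(\beta^*)-s\varphi'(\beta^*)\ \ge\ -Ks^2 ,$$

which proves (c).

In case (d), $E(d)+s\int e^{\mathsf T}d$ is minimized by $d_s=v^{0,\beta^*+s}-v^*$. The minimum is at least $-|s|\,\|d_s\|_{L^1}\ge-cs^2$. ∎

The next lemma is the key to the Lipschitz estimate at double zeros. It divides a variation into a small part and a part on which $\beta$ has no effect. Its finite-dimensional step is an error bound of Hoffman type [15].

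**Lemma 3.** *Let (S) and (A$_\kappa$) hold with $\kappa\le3$. Every admissible $d$ is a sum $d=\tilde d+g$ of admissible variations such that*

$$\|\tilde d\|_{L^1}\le c\sqrt{E(d)},\qquad \int_Ie^{\mathsf T}g\,\mathrm dt=0,\qquad |\langle S\tilde d,Sg\rangle|\le c\,\|\tilde d\|_{L^1}\int_I\rho|g|\,\mathrm dt .$$

*Proof.* The points of $\Sigma$ and the midpoints between consecutive ones divide $I$ into intervals. Enumerate all pairs of a component and such an interval as $(i_j,I_j)$, $j=1,\dots,J$. Let $s_j$ be the endpoint of $I_j$ that lies in $\Sigma$, and let $\epsilon_j$ be the sign of $\sigma^*_{i_j}$ in the interior of $I_j$. On $I_j$ we have $\rho(t)=|t-s_j|$ and $\epsilon_jd_{i_j}\ge0$.

The *mass vector* $\nu\in\mathbb R^J$ of $d$ has the entries $\nu_j=\int_{I_j}|d_{i_j}|\,\mathrm dt$. Let $\mu(\nu)$ be the measure obtained by placing, for each $j$, the mass $\epsilon_j\nu_j$ at the point $s_j$ in the component $i_j$. For Lipschitz functions $\phi$ we have

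$$\Big|\int_I\phi^{\mathsf T}d\,\mathrm dt-\int_I\phi^{\mathsf T}\mathrm d\mu(\nu)\Big|\le\operatorname{Lip}(\phi)\int_I\rho|d|\,\mathrm dt. \tag{5}$$

Define the linear map $G\colon\mathbb R^J\to H\times\mathbb R$ by $G\nu=(S\mu(\nu),\sum_j\epsilon_j\nu_j)$. For the mass vector of $d$, the last entry equals $\int e^{\mathsf T}d$.

Choose $\tilde\nu$ that minimizes $|\tilde\nu|=\sum_j\tilde\nu_j$ subject to $0\le\tilde\nu\le\nu$ and $G\tilde\nu=G\nu$. No nonzero $\nu'\ge0$ whose support lies in that of $\tilde\nu$ satisfies $G\nu'=0$, since otherwise a small multiple of $\nu'$ could be subtracted from $\tilde\nu$. For each nonempty support with this property, $\|G\nu'\|$ has a positive minimum on the corresponding unit simplex. There are finitely many supports, so

$$|\tilde\nu|\le c\,\|G\tilde\nu\|=c\,\|G\nu\| \tag{6}$$

with $c$ independent of $d$.

Put $\tilde d_{i_j}=(\tilde\nu_j/\nu_j)\,d_{i_j}$ on $I_j$, where $0/0=0$, and $g=d-\tilde d$. Both are admissible, with mass vectors $\tilde\nu$ and $\nu-\tilde\nu$. From $G(\nu-\tilde\nu)=0$ we get $\int e^{\mathsf T}g=0$ and $S\mu(\nu-\tilde\nu)=0$. The third assertion now follows from (1) and from (5), applied to $g$ and $\phi=S^*S\tilde d$.

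For the first assertion we apply (5) to $d$ and $\phi=S^*S\mu(\nu)=S^*S\mu(\tilde\nu)$. By (1) and (6), $\operatorname{Lip}(\phi)\le c\|G\nu\|$. Therefore

$$\|G\nu\|^2\le\langle S\mu(\nu),Sd\rangle+c\|G\nu\|\int\rho|d|+\Big(\int e^{\mathsf T}d\Big)^2\le\|G\nu\|\Big(\|Sd\|+c\int\rho|d|+\Big|\int e^{\mathsf T}d\Big|\Big).$$

Since $\kappa\le3$, Lemma 1 gives $\int\rho|d|\le c(\int\rho^3|d|)^{1/2}\le c\sqrt{E(d)}$. The other two terms in the bracket have the same bound, by (2) and (S). With (6) we obtain $\|\tilde d\|_{L^1}=|\tilde\nu|\le c\sqrt{E(d)}$. ∎

## 5 Calmness of solutions

Define

$$\theta(\kappa)=\begin{cases}1,&1\le\kappa\le2,\\ 1/(\kappa-1),&2\le\kappa\le3,\\ 2/(\kappa+1),&\kappa\ge3.\end{cases}$$

Then $\theta(\kappa)\ge2/(\kappa+1)>1/\kappa$ for all $\kappa>1$.

**Theorem 1.** *Let (A$_\kappa$) and (S) be satisfied for some $\beta^*\ge0$. Then for all $\alpha,\beta\ge0$ every optimal control of (PQ$_{\alpha,\beta}$) satisfies*

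$$\|u^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le c\,\big(\alpha^{1/\kappa}+|\beta-\beta^*|^{\theta(\kappa)}\big). \tag{7}$$

*In particular, (A$_\kappa$) alone implies (7) for all $\beta^*$ outside a null set, for all $\beta^*>0$ if the problem is of tracking type, and for all $\beta^*\ge0$ if $\kappa=1$.*

*Proof.* We prove a little more. If an admissible $d$ satisfies (3) with any $\delta\in\mathbb R$ and $\zeta\in L^\infty$, then

$$\|d\|_{L^1}\le c\,\big(\eta^{1/\kappa}+|\delta|^{\theta(\kappa)}\big),\qquad\eta:=\|\zeta\|_{L^\infty}. \tag{8}$$

Since $\mathcal V$ is bounded, we may assume that $\eta,|\delta|\le1$. Taking $d'=0$ in (3) and using (S) and Lemma 1, we find

$$E(d)\le c|\delta|\,E(d)^{1/2}+c\eta\,E(d)^{1/(\kappa+1)} .$$

Young's inequality gives

$$E(d)\le c\,\big(\delta^2+\eta^{(\kappa+1)/\kappa}\big). \tag{9}$$

By Lemma 1 this proves (8) for $\kappa=1$ and for $\kappa\ge3$.

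Now let $1<\kappa<3$, and write $d=\tilde d+g$ as in Lemma 3. By (9),

$$\varepsilon:=\|\tilde d\|_{L^1}\le c\,\big(|\delta|+\eta^{(\kappa+1)/(2\kappa)}\big). \tag{10}$$

We use (3) a second time, with $d'=\tilde d$. The term containing $\delta$ vanishes, and we obtain

$$\int_I\sigma^{*\mathsf T}g\,\mathrm dt+\|Sg\|^2\le-\langle S\tilde d,Sg\rangle+\eta\|g\|_{L^1}\le c\,\varepsilon\int_I\rho|g|\,\mathrm dt+\eta\|g\|_{L^1}.$$

Define $\ell\ge0$ by $\ell^{\kappa+1}=\int\rho^\kappa|g|$. Lemma 1 gives $\int\rho|g|\le c\ell^2$ and $\|g\|_{L^1}\le c\ell$. Hence $\ell^{\kappa+1}\le c\varepsilon\ell^2+c\eta\ell$, which implies

$$\ell\le c\,\big(\varepsilon^{1/(\kappa-1)}+\eta^{1/\kappa}\big).$$

Since $\varepsilon$ is bounded and $\theta(\kappa)=\min\{1,1/(\kappa-1)\}$, it follows that

$$\|d\|_{L^1}\le\varepsilon+c\ell\le c\,\big(\varepsilon^{\theta(\kappa)}+\eta^{1/\kappa}\big).$$

Inserting (10) and using $\theta(\kappa)\ge2/(\kappa+1)$ yields (8), and hence (7). The last assertion follows from Lemma 2. ∎

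The step leading to (9) is the usual way of combining a source condition with a growth condition (compare [10, Theorem 11]).

Theorem 1 and Lemma 2(d) together characterize calmness at zeros of order at most two.

**Corollary 1.** *Let $\beta^*>0$ and let (A$_2$) hold. Then $\|u^{0,\beta}-u^{0,\beta^*}\|_{L^1}\le c|\beta-\beta^*|$ holds for some $c$ and all $\beta\ge0$ if and only if (S) holds.*

*Remark 1.* Without (S) the exponent $1/\kappa$ cannot be improved. Take $m=1$, $t_f=1$, $|u|\le1$, $\beta^*=1$, $r(t)=t^\kappa-1$ and no state cost. Then $u^*=0$, while for $0<\beta<1$ the optimal control is the indicator function of $[0,(1-\beta)^{1/\kappa}]$.

*Remark 2.* Consider a tracking problem with $W=0$, constant $A$ and $B$, and $\det A\ne0$. Each $\sigma_i^*-\beta^*$ solves a homogeneous linear differential equation of order $n$ with constant coefficients that has no nonzero constant solution. So for $\beta^*>0$ the zeros of $\sigma_i^*$ have order at most $n$. Thus (7) holds with $\kappa=n$ at every $\beta^*>0$. For $n=2$ this is calmness in $\beta$.

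## 6 Calmness without assumptions on the switching function

In this section $W=0$, and neither (A$_\kappa$) nor (S) is assumed. Solutions may be singular, have infinitely many switchings, or fail to be unique. We write $u_a^{\alpha,\beta}$ for the optimal control of minimal $L^2$-norm for the initial state $a$.

As usual for Tikhonov regularization,

$$u_a^{\alpha,\beta}\to u_a^{0,\beta}\quad\text{in } L^2\text{ as }\alpha\downarrow0. \tag{11}$$

Indeed, $\|u_a^{\alpha,\beta}\|_{L^2}\le\|u_a^{0,\beta}\|_{L^2}$, and every weak limit point solves (PQ$_{0,\beta}$).

We estimate the length of the solution path on average over $a$. This is similar in spirit to the smoothed analysis of parametric linear programs [16]. The tool is the following elementary fact.

**Lemma 4.** *Let $h_l(z)=\phi_l(\xi_l^{\mathsf T}z)$, $l=1,\dots,J$, where $\xi_l\in\mathbb R^J$ and $\phi_l$ is monotone and Lipschitz continuous, with values in an interval of length $o_l$. Then*

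$$\int_{\mathbb R^J}|\det D(h_1,\dots,h_J)|\,\mathrm dz\le o_1\cdots o_J .$$

*Proof.* The integrand is $|\det(\xi_1,\dots,\xi_J)|\prod_l|\phi_l'(\xi_l^{\mathsf T}z)|$. It vanishes if the $\xi_l$ are linearly dependent. Otherwise take the $\xi_l^{\mathsf T}z$ as new variables. ∎

**Theorem 2.** *Let $W=0$ and $\alpha\ge0$. The total variation of the path $[0,\infty)\ni\beta\mapsto u_a^{\alpha,\beta}\in L^1$ is bounded by a measurable function $\Lambda_\alpha(a)$ with*

$$\int_K\Lambda_\alpha(a)\,\mathrm da\le c_K$$

*for each ball $K\subset\mathbb R^n$, where $c_K$ is independent of $\alpha$. Consequently, for almost every $a$ and almost every $\beta^*\ge0$ there is $L=L(\alpha,a,\beta^*)<\infty$ such that*

$$\|u_a^{\alpha,\beta}-u_a^{\alpha,\beta^*}\|_{L^1}\le L\,|\beta-\beta^*|\quad\text{for all }\beta\ge0. \tag{12}$$

*Proof. Step 1: reduction.* Write $Q=C^{\mathsf T}C$ with $C\in\mathbb R^{k\times n}$ of rank $k$. We regard $v$ as a scalar function of $\omega=(t,i)\in\Omega=I\times\{1,\dots,2m\}$ and put

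$$b_\omega=b_i,\qquad \xi_\omega=\text{column } i\text{ of } C\Phi(t_f,t)B(t)M,\qquad y=C\Phi(t_f,0)a .$$

Up to a term independent of $v$,

$$F_{\alpha,\beta}(v)=\tfrac12\Big\|y+\int_\Omega\xi_\omega v_\omega\,\mathrm d\omega\Big\|^2+\int_\Omega\big((\tilde r_\omega+\beta)v_\omega+\tfrac\alpha2v_\omega^2\big)\,\mathrm d\omega .$$

Here $\tilde r$ collects the contributions of $q,w,r$ and does not depend on $a$. The map $a\mapsto y$ is onto $\mathbb R^k$. By Fubini's theorem it therefore suffices to estimate integrals over balls $\|y\|\le R$. (If $k=0$, the variable $y$ is absent.)

*Step 2: smoothing.* Let $\alpha>0$. The optimality condition is

$$v_\omega=\psi_\omega(\xi_\omega^{\mathsf T}p+\beta),\qquad p=y+\int_\Omega\xi_\omega v_\omega\,\mathrm d\omega, \tag{13}$$

where $\psi_\omega(s)$ is the projection of $-(s+\tilde r_\omega)/\alpha$ onto $[0,b_\omega]$. Replace $\psi_\omega$ by its mollification $\psi^\varepsilon_\omega$ with radius $\varepsilon\le\alpha$. This function is smooth, has values in $[0,b_\omega]$, and has derivative in $[-1/\alpha,0]$. Put

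$$h_\omega(p,\beta)=\psi_\omega^\varepsilon(\xi_\omega^{\mathsf T}p+\beta),\qquad Y(p,\beta)=p-\int_\Omega\xi_\omega h_\omega(p,\beta)\,\mathrm d\omega .$$

The matrix $D_pY-\mathrm{Id}$ is positive semidefinite, so $Y(\cdot,\beta)$ is a strongly monotone diffeomorphism of $\mathbb R^k$. The smoothed system (13) thus has a unique solution $p^\varepsilon,v^\varepsilon$, which is continuously differentiable in $(y,\beta)$.

Strong monotonicity gives $\|p^\varepsilon-p\|\le c\varepsilon/\alpha$. Hence $v^\varepsilon\to v^{\alpha,\beta}$ uniformly as $\varepsilon\to0$. Moreover, $\|y\|\le R$ implies $\|p^\varepsilon\|\le R_1:=R+R_0$, where $R_0=\int_\Omega\|\xi_\omega\|b_\omega\,\mathrm d\omega$.

*Step 3: the mean length.* By the chain rule and the Schur determinant formula,

$$\partial_\beta v^\varepsilon_\omega=\partial_\beta h_\omega-D_ph_\omega\,(D_pY)^{-1}\partial_\beta Y=\frac{\det D_{(p,\beta)}(Y,h_\omega)}{\det D_pY}.$$

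The substitution $y=Y(p,\beta)$ cancels the denominator:

$$\int_{\|y\|\le R}\int_0^\infty|\partial_\beta v_\omega^\varepsilon|\,\mathrm d\beta\,\mathrm dy\le\int_{\|p\|\le R_1}\int_0^\infty\big|\det D_{(p,\beta)}(Y_1,\dots,Y_k,h_\omega)\big|\,\mathrm d\beta\,\mathrm dp. \tag{14}$$

Insert $\nabla Y_l=\nabla p_l-\int_\Omega\xi_{\omega',l}\nabla h_{\omega'}\,\mathrm d\omega'$ and expand the determinant by multilinearity. Each $h_{\omega'}$ has the form required in Lemma 4, with $o=b_{\omega'}$. On the domain of integration, $p_l$ agrees with its truncation to $[-R_1,R_1]$, which has this form with $o=2R_1$. Lemma 4 with $J=k+1$, applied to every term, bounds (14) by $b_\omega(2R_1+R_0)^k$. Integration over $\omega$ gives

$$\int_{\|y\|\le R}\int_0^\infty\|\partial_\beta v^\varepsilon\|_{L^1}\,\mathrm d\beta\,\mathrm dy\le(2R_1+R_0)^k\,t_f\sum_ib_i .$$

This bound is independent of $\alpha$ and $\varepsilon$.

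*Step 4: limits.* For $\alpha>0$ let $\Lambda_\alpha$ be the lower limit of $\int_0^\infty\|\partial_\beta v^\varepsilon\|_{L^1}\mathrm d\beta$ along a sequence $\varepsilon\to0$, and put $\Lambda_0=\liminf_{j\to\infty}\Lambda_{1/j}$. Total variation is lower semicontinuous under pointwise convergence. Together with (11) and Fatou's lemma, this proves the first assertion.

For almost every $a$ we have $\Lambda_\alpha(a)<\infty$. Then the variation $\ell(\beta)$ of the path on $[0,\beta]$ is bounded and nondecreasing, and the left side of (12) is at most $|\ell(\beta)-\ell(\beta^*)|$. So (12) holds wherever $\ell$ is differentiable, hence for almost every $\beta^*$. ∎

For tracking problems there is also an estimate between two arbitrary positive parameters (compare the local estimate in [1, Theorem 2]).

**Theorem 3.** *Let the problem be of tracking type with $W=0$, and let $K\subset\mathbb R^n$ be a ball. Then there is $c_K$ such that for all $\alpha\ge0$ and $\beta_1,\beta_2>0$*

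$$\int_K\|u_a^{\alpha,\beta_1}-u_a^{\alpha,\beta_2}\|_{L^1}\,\mathrm da\le c_K\,|\log\beta_1-\log\beta_2| .$$

*Proof.* In the previous proof we can now take $y=C(\Phi(t_f,0)a-x_f)$ and $\tilde r=0$. Let $0<\varepsilon\le\alpha$, and omit the index $\varepsilon$ on $p$ and $v$. Put

$$s_\omega=\xi_\omega^{\mathsf T}p+\beta,\qquad\vartheta_\omega=-(\psi_\omega^\varepsilon)'(s_\omega)\in[0,1/\alpha],\qquad\chi=\beta\,\partial_\beta v+\sum_lp_l\,\partial_{y_l}v .$$

Where $\vartheta_\omega>0$ we have $|s_\omega|\le\alpha(b_\omega+1)$. Differentiating the smoothed system (13) in the direction $(p,\beta)$ gives

$$\chi_\omega=-\vartheta_\omega\Big(s_\omega+\xi_\omega^{\mathsf T}\int_\Omega\xi_{\omega'}\chi_{\omega'}\,\mathrm d\omega'\Big).$$

Multiply by $\chi_\omega/\vartheta_\omega$ and integrate over $\{\vartheta>0\}$, outside of which $\chi=0$. We obtain

$$\alpha\|\chi\|_{L^2}^2\le-\int_\Omega s_\omega\chi_\omega\,\mathrm d\omega\le c\alpha\|\chi\|_{L^2},$$

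and therefore $\|\chi\|_{L^1}\le c$.

For fixed $\beta$, Cramer's rule shows that $\partial_{y_l}v_\omega\det D_pY$ is the Jacobian determinant, with respect to $p$, of $Y$ with $Y_l$ replaced by $h_\omega$. Arguing as in Step 3 with $J=k$, we get

$$\int_{\|y\|\le R}|\partial_{y_l}v_\omega|\,\mathrm dy\le b_\omega(2R_1+R_0)^{k-1}.$$

Since $\|p\|\le R_1$, the definition of $\chi$ now yields $\int_{\|y\|\le R}\|\partial_\beta v\|_{L^1}\,\mathrm dy\le c/\beta$. Integrate between $\beta_1$ and $\beta_2$ and let $\varepsilon\to0$. The case $\alpha=0$ follows from (11) by dominated convergence. ∎

## 7 Discretization

We return to general $W$ and use the Euler scheme of [1]. With $h=t_f/N$ and $t_i=ih$, the state equation becomes $x_{i+1}=x_i+h(A(t_i)x_i+B(t_i)u_i)$, and the integrals in the cost are replaced by left Riemann sums. Let $u_h^{\alpha,\beta}$ be any discrete optimal control, extended as a piecewise constant function.

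**Theorem 4.** *Let (A$_\kappa$) and (S) be satisfied for some $\beta^*\ge0$. Then for all $N$ and all $\alpha,\beta\ge0$*

$$\|u_h^{\alpha,\beta}-u^{0,\beta^*}\|_{L^1}\le c\,\big((h+\alpha)^{1/\kappa}+|\beta-\beta^*|^{\theta(\kappa)}\big),$$

*where $c$ is independent of $N$.*

*Proof.* As in Sect. 3, the splitting $v_h$ of $u_h^{\alpha,\beta}$ solves the transformed discrete problem. Its value on $[t_i,t_{i+1})$ therefore minimizes $\sigma_{h,i}^{\mathsf T}v$ over the box $\prod_j[0,b_j]$, where

$$\sigma_{h,i}=M^{\mathsf T}\big(B(t_i)^{\mathsf T}\lambda_{i+1}+r(t_i)\big)+\beta e+\alpha v_h(t_i),$$

$$\lambda_i=\lambda_{i+1}+h\big(A(t_i)^{\mathsf T}\lambda_{i+1}+W(t_i)x_i+w(t_i)\big),\qquad\lambda_N=Qx_N+q .$$

Let $x$ and $\lambda$ be the exact state and adjoint for the control $u_h^{\alpha,\beta}$. They are uniformly Lipschitz continuous, and the control is constant on each mesh interval. So both recursions have local errors $O(h^2)$, and the discrete Gronwall lemma gives $\|x_i-x(t_i)\|+\|\lambda_i-\lambda(t_i)\|\le ch$. Hence $d=v_h-v^*$ satisfies (3) with $\delta=\beta-\beta^*$ and $\|\zeta\|_{L^\infty}\le c(h+\alpha)$. The assertion follows from (8). ∎

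## 8 Examples

Data that are not mentioned are zero.

*Example 1 (Both exponents in Theorem 1 are optimal).* Let $\kappa\ge1$, $j=\max\{1,(\kappa-1)/2\}$, $\tau=t-\frac12$ and $\tau^{[s]}=|\tau|^s\operatorname{sgn}\tau$. Consider the tracking problem

$$\min\ \tfrac12\|x(1)-x_f\|^2+\beta\|u\|_{L^1}+\tfrac\alpha2\|u\|_{L^2}^2,\qquad\dot x=\begin{pmatrix}1-\tau^{[\kappa]}\\1+\tau^{[j]}\end{pmatrix}u,\quad x(0)=0,\quad|u|\le1 .$$

Let $u^*$ be the indicator function of $\{\tau<0\}$, and choose $x_f=x^*(1)+(1,0)^{\mathsf T}$ and $\beta^*=1$. Then $\sigma_1^*=\tau^{[\kappa]}$ and $\sigma_2^*=2-\tau^{[\kappa]}$. So $u^*$ is optimal, and (A$_\kappa$) and (S) hold.

*The exponent of $\alpha$.* Let $g$ have first component $\frac12\operatorname{sgn}\tau$ on $|\tau|<h$, and let it vanish otherwise. Then $E(g)\le c(h^{\kappa+1}+h^{2j+2})\le c_0h^{\kappa+1}$. Comparing $v^{\alpha,1}$ with $v^*+g$ gives

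$$-\alpha\|u^{\alpha,1}-u^*\|_{L^1}\le F_{\alpha,1}(v^{\alpha,1})-F_{\alpha,1}(v^*)\le c_0h^{\kappa+1}-\alpha h/4 .$$

With $c_0h^\kappa=\alpha/8$ we get $\|u^{\alpha,1}-u^*\|_{L^1}\ge c\alpha^{1/\kappa}$ for small $\alpha$.

*The exponent of $|\beta-\beta^*|$.* Let $\alpha=0$ and $\beta=1+\delta$ with small $\delta>0$. Put $d=u^{0,\beta}-u^*$ and $p=x(1)-x^*(1)$. By (9), $\|p\|\le c\delta$. The switching function satisfies $\sigma_2>0$ and

$$\sigma_1(\tau)=(1-p_1)\tau^{[\kappa]}+p_2\tau^{[j]}+p_0,\qquad p_0:=\delta+p_1+p_2 .$$

Take a small $\varepsilon>\|d\|_{L^1}$, which is possible by Theorem 1. There are $\tau_+\in[\varepsilon,2\varepsilon]$ and $\tau_-\in[-2\varepsilon,-\varepsilon]$ with $\sigma_1(\tau_-)\le0\le\sigma_1(\tau_+)$, since otherwise $|d|=1$ on an interval of length $\varepsilon$. So $\sigma_1$ has a zero in $[-2\varepsilon,2\varepsilon]$, and

$$|p_0|\le c\,(\varepsilon^\kappa+\delta\varepsilon^j).$$

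As $\|p\|\le c\varepsilon$, we obtain $\delta=p_0-p_1-p_2\le c\varepsilon$. This settles the case $\kappa\le2$.

For $\kappa>2$ put $\gamma=\kappa-j$, so that $\gamma=1/\theta(\kappa)\le j+1$. From $\sigma_1(\tau_+)\ge\sigma_1(\tau_-)$ we get $p_2\ge-c\varepsilon^\gamma$. If $\tau\ge K\varepsilon$ with a sufficiently large constant $K$, then

$$\sigma_1(\tau)\ge\sigma_1(\tau)-\sigma_1(\tau_+)\ge\tfrac12\big(\tau^\kappa-(2\varepsilon)^\kappa\big)-c\varepsilon^\gamma\tau^j>0 .$$

In the same way $\sigma_1<0$ for $\tau\le-K\varepsilon$. Thus $d$ vanishes for $|\tau|\ge K\varepsilon$, and

$$p_2-p_1=\int_I(\tau^{[j]}+\tau^{[\kappa]})\,d\,\mathrm dt\le c\varepsilon^{j+1}.$$

Consequently

$$\delta=p_0-2p_2+(p_2-p_1)\le c\,(\varepsilon^\gamma+\delta\varepsilon^j).$$

Absorbing the last term and letting $\varepsilon\downarrow\|d\|_{L^1}$ gives $\|d\|_{L^1}\ge c\,\delta^{\theta(\kappa)}$.

For $1<\kappa\le2$ this problem is calm in $\beta$, although the variations $g$ show that the cost has no quadratic growth in $L^1$.

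*Example 2 (Theorem 2 has no counterpart for $\alpha$).* Let $\dot x=u$ on $[0,2]$, $|u|\le1$ and $Q=1$. Let $r=0$ on $[0,1]$ and $r(t)=\exp(-1/(t-1))$ for $t>1$. Consider the open set of $(a,\beta)$ with $\beta>1$ and $\mu:=-a-\beta\in(0,1)$.

For $\alpha=0$ we have $x(2)=-\beta$ and $\sigma_1=r$. The solution of minimal norm equals $\mu$ on the singular arc $[0,1]$ and vanishes elsewhere. For small $\alpha>0$, the control $u_a^{\alpha,\beta}$ is the projection of $\mu_\alpha-r/\alpha$ onto $[0,1]$ for some number $\mu_\alpha$, and $\mu_\alpha\to\mu$ by (11). So it is at least $\mu/4$ where $r\le\alpha\mu/4$. Hence

$$\|u_a^{\alpha,\beta}-u_a^{0,\beta}\|_{L^1}\ge c/\log(1/\alpha),$$

and no Hölder estimate in $\alpha$ holds at any point of this open set.

*Example 3 (Theorem 2 does not hold for every initial state).* Construct a Cantor set $Z\subset[0,1]$ by removing, at step $k\ge1$, an open interval of length $3^{-k}/2$ from the middle of each of the $2^{k-1}$ remaining intervals. Then $Z$ has measure $1/2$. Let $\phi=0$ on $Z$, and on each removed interval $(t',t'')$ let

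$$\phi(t)=\varepsilon_0\,\frac{(t-t')^2(t''-t)^2}{(t''-t')^2}.$$

Then $\dot\phi$ is Lipschitz continuous. For small $\varepsilon_0>0$ both $\phi$ and $|\dot\phi|$ are at most $1/16$. With $t_f=1$, $\tau=t-\frac12$, $Q=\mathrm{Id}$ and $u(t)\in[0,1]^2$, let

$$B=\begin{pmatrix}\frac12&1\\-\frac32\dot\phi&\tau^3\end{pmatrix},\qquad r=\begin{pmatrix}\frac t4-\frac12-\frac32\phi\dot\phi\\ \tau^7\end{pmatrix},\qquad a=\begin{pmatrix}-\frac32\\ \frac1{64}\end{pmatrix}.$$

For $\alpha=0$ and $\beta=1-s/2$ with $s\in[0,1]$, let $u_1$ and $u_2$ be the indicator functions of $\{t<s\}$ and $\{\tau^7<\phi(s)\tau^3\}$. Integration gives $x(1)=(-\beta,-\phi(s))^{\mathsf T}$. The switching functions of $u_1$ and $u_2$ are therefore

$$\tfrac14(t-s)-\tfrac32\dot\phi(t)\big(\phi(t)-\phi(s)\big)\qquad\text{and}\qquad\tau^7-\phi(s)\tau^3 .$$

The first has the sign of $t-s$, so $u$ is the unique optimal control.

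Every $s^*\in Z$ lies within $2^{-k}$ of the midpoint $s$ of an interval removed at step $k$. The controls belonging to $s$ and $s^*$ differ in $L^1$ by at least $2\phi(s)^{1/4}\ge c\,3^{-k/2}$. Since $2^k3^{-k/2}\to\infty$, estimate (12) fails on a set of $\beta^*$ of measure $1/4$.

*Example 4 (Theorems 2 and 3 can fail if $W\ne0$).* Let $\alpha=0$ and consider

$$\min\ \tfrac12\int_0^1(x_1-t^2/2)^2\,\mathrm dt+\beta\|u\|_{L^1},\qquad\dot x_1=x_2,\quad\dot x_2=u,\quad x(0)=a,\quad0\le u\le2 .$$

With $y=x_1-t^2/2$, we have to minimize $\frac12\int_0^1y^2\,\mathrm dt+\beta\dot y(1)$ subject to $|\ddot y|\le1$ and $(y,\dot y)(0)=a$.

We use the classical solution of Fuller's problem [17, Chap. 2], in which $\frac12\int_0^\infty y^2\,\mathrm dt$ is minimized under the same constraints. Its solution $y_a$ vanishes from a finite time $T(a)$ on, and $T(a)\to0$ as $a\to0$. For $a\ne0$, the control $\ddot y_a$ switches between $\pm1$ at an infinite sequence of times increasing to $T(a)$. The optimal value $J(a)$ is continuous, is positive for $a\neq0$, and satisfies $J(s^2a_1,sa_2)=s^5J(a)$ for $s>0$.

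It follows that $J(a)-a_2$ has a minimizer $\bar a\ne0$. By scaling, $z_\beta(s)=\beta^{1/2}y_{\bar a}(\beta^{-1/4}s)$ minimizes $\frac12\int_0^\infty z^2\,\mathrm ds-\beta\dot z(0)$ subject to $|\ddot z|\le1$. For small $a$ and $\beta>0$, the function

$$y(t)=y_a(t)+z_\beta(1-t)$$

has its first summand supported in $[0,\frac14]$ and its second in $[\frac34,1]$.

This $y$ is optimal. Indeed, a smooth cutoff with transition in $[\frac14,\frac34]$, where the constraint is inactive, divides any feasible direction into two parts. Small positive multiples of these parts are feasible variations for the two problems on the half-line, so the directional derivative of the cost is nonnegative. The solution is unique by strict convexity in $y$.

Let $s_1<s_2<\dots$ be the switching times of $y_{\bar a}$. The optimal control has jumps of height $2$ at the times $1-\beta^{1/4}s_j$. Considering any finite number of them, we obtain

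$$\liminf_{\beta\to\beta^*}\frac{\|u_a^{0,\beta}-u_a^{0,\beta^*}\|_{L^1}}{|\beta-\beta^*|}\ge\tfrac12(\beta^*)^{-3/4}\sum_js_j=\infty$$

for all small $a$ and $\beta^*>0$. So (12) fails on an open set of $(a,\beta^*)$. By Fatou's lemma, the estimate of Theorem 3 fails as well.
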